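# Geometric Ergodicity for Markov Chains and SDEs: A Short Proof by Rank-One Subtraction

Claude

*Autonomous unpublished manuscript*

**Abstract**

A short proof is given of the geometric ergodicity theorem of Mattingly, Stuart and Higham, a form of Harris' theorem. The hypotheses are a Lyapunov condition $PV\le\alpha V+\beta$ and a minorization condition on the set $\{V\le 2\beta/(\gamma-\alpha)\}$, where $0<\alpha<\gamma<1$. One explicit measure is subtracted from the transition kernel at every point of the state space, and the remainder is shown to be a strict contraction in a weighted supremum norm. Summing a geometric series then gives the invariant measure and exponential convergence to it, with constants in closed form. No two points, trajectories or measures are compared in the contraction estimate, and no parameter is tuned.

The other forms of the theorem, in which minorization is replaced by reachability and continuity of densities, or the Lyapunov condition by a bound on the generator of an SDE, are deduced by standard arguments, given in full.

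**Key Words:** Geometric Ergodicity, Harris' Theorem, Lyapunov Function, Minorization, Stochastic Differential Equations.

## 1 Introduction

The aim of this paper is to give as simple a proof as possible of Theorem 2.5 in Mattingly, Stuart and Higham [10], on which the ergodic results for SDEs and numerical methods in that work rest. The theorem concerns a Markov kernel $P$ which has a Lyapunov function $V$ and is minorized on a large enough sublevel set $C$ of $V$. It asserts that the invariant measure is unique, and that expectations of functions dominated by $V$ converge to equilibrium geometrically. Results of this kind descend from Harris [5]; see Nummelin [12] and Meyn and Tweedie [11] for the general theory. The proof in [10] couples two copies of a split chain and estimates their return times.

The simplest proofs known to us are those of Hairer and Mattingly [4] and Cañizo and Mischler [2]; see also [1, 3] for related contraction arguments. In [4] a Lipschitz seminorm is identified with a weighted supremum norm modulo constants. Then $Pf(x)-Pf(y)$ is estimated in two regimes for the pair $(x,y)$, and the weight is tuned so that both regimes contract. In [2] the Hahn–Jordan decomposition is used to turn minorization into a local coupling condition for measures of zero mass. A dichotomy on the ratio of two norms follows, and the argument ends either with a tuned norm or, in its shortest version, with the eigenvalues of a $2\times2$ matrix. Both papers obtain the invariant measure from a further Cauchy sequence argument in a space of measures.

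Our proof replaces these steps by one pointwise inequality. If $P(x,\cdot)\ge\eta\nu$ on $C$, put

$$U=V+\frac{\beta}{\eta},\qquad m(dy)=\frac{\beta}{U(y)}\,\nu(dy),\qquad Kf=Pf-m(f).$$

The measure $m$ is subtracted everywhere, including outside $C$, where $K$ may fail to be positive. The triangle inequality nevertheless shows that $|f|\le U$ implies $|Kf|\le rU$, with $r<1$. Since $Pf$ and $Kf$ differ by a constant, $P^nf$ is $K^nf$ plus a partial sum of a geometrically convergent series. The sum of that series is $\pi(f)$.

Several ingredients are borrowed. Changing the weight by an additive constant is the idea of [4]. Removing a minorizing measure from the kernel, and expanding the invariant measure in powers of the remainder, is classical; see [12], Kartashov [8], and Hervé and Ledoux [6, 7]. There the remainder is kept nonnegative, typically by subtracting on $C$ only. The subtracted term then depends on $x$, and convergence of $P^n$ needs a further argument, of renewal or spectral type. Subtracting a rank-one operator whose range is the constants is Wielandt deflation, which is used for Markov decision processes in [9]. Our contribution is the choice of $m$ and the resulting Lemma 3.1, which we have not found in the literature. We do not claim a better rate than [2, 4], and we do not treat the weaker local coupling hypothesis allowed in [2].

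Section 2 contains the assumptions and the theorem, numbered as in [10]. Section 3 proves the theorem under the Lyapunov and minorization conditions. The Appendix reduces the alternative hypotheses of [10] to these two. No result from the papers above is used in any proof.

## 2 Geometric Ergodicity

Let $x(t)$, $t\in\mathbb T$, be a time-homogeneous Markov process ($\mathbb T=\mathbb R^+$) or chain ($\mathbb T=\mathbb Z^+$) on $\mathbb R^d$, with transition kernel $P_t(x,A)$. Fix any positive $T\in\mathbb T$, and write $x_n=x(nT)$ and $P=P_T$. All sets and functions are Borel, and we use the notation

$$\mu(f)=\int f\,d\mu,\qquad Pf(x)=\int f(y)P(x,dy),\qquad \mu P=\int\mu(dx)P(x,\cdot).$$

Thus $\mathbb E^{x}f(x_n)=P^nf(x)$. An *invariant measure* is a probability measure $\pi$ with $\pi P=\pi$. The open ball with centre $y$ and radius $\delta$ is written $\mathcal B_\delta(y)$.

We say that $P$ satisfies the *minorization condition* on a set $C$ if there are $\eta>0$ and a probability measure $\nu$ such that

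$$P(x,\cdot)\ge\eta\,\nu\qquad\text{for all }x\in C.\tag{2.1}$$

The first assumption is a means of verifying such a bound.

**Assumption 2.1** *The compact set $D\subset\mathbb R^d$ has the following properties.*

*i) There is an interior point $y^*$ of $D$ such that each $\delta>0$ has a time $t_1(\delta)\in\mathbb T$ with $P_{t_1(\delta)}(x,\mathcal B_\delta(y^*))>0$ for every $x\in D$.*

*ii) For each positive $t\in\mathbb T$ there is a continuous function $p_t$ on $D\times D$ with $P_t(x,A)=\int_Ap_t(x,y)\,dy$ whenever $x\in D$ and $A\subseteq D$.*

The second is the Lyapunov condition.

**Assumption 2.2** *For some $V:\mathbb R^d\to[1,\infty)$, $\alpha\in(0,1)$ and $\beta\ge0$,*

$$PV\le\alpha V+\beta.$$

The following lemma is proved in the Appendix.

**Lemma 2.3** *Under Assumption 2.1 there is a $t_0\in\mathbb T$ such that $P_t$ satisfies the minorization condition on $D$ for every $t\in\mathbb T$ with $t\ge t_0$.*

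Suppose now that $x(t)$ is the Markov process given by the global solutions of the SDE

$$dx=Y(x)\,dt+\Sigma\,dW,\tag{2.2}$$

where $\Sigma$ is a constant matrix and $W$ is a standard Brownian motion. In this case Assumption 2.2 can be checked through the generator $\mathcal A=Y\cdot\nabla+\frac12\sum_{i,j}[\Sigma\Sigma^T]_{ij}\partial_i\partial_j$.

**Assumption 2.4** *For some $C^2$ function $V:\mathbb R^d\to[1,\infty)$ and constants $a,b>0$,*

$$\mathcal AV\le-aV+b.$$

**Theorem 2.5** *Let Assumption 2.2 hold (or, for (2.2), Assumption 2.4, with $\alpha=e^{-aT}$ and $\beta=b/a$). Fix $\gamma\in(\alpha,1)$ and set*

$$C=\Big\{x:V(x)\le\frac{2\beta}{\gamma-\alpha}\Big\}.\tag{2.3}$$

*Suppose that either*

*(a) $P$ satisfies the minorization condition on $C$; or*

*(b) Assumption 2.1 holds for some $D\supseteq C$.*

*Then $P$ has exactly one invariant measure $\pi$, and $\pi(V)<\infty$. Moreover there are $r\in(0,1)$ and $\kappa<\infty$ such that*

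$$|\mathbb E^{x}f(x_n)-\pi(f)|\le\kappa\,r^nV(x)\tag{2.4}$$

*for all $x\in\mathbb R^d$, $n\ge0$ and $|f|\le V$. In case (a) one may take*

$$r=\frac{\gamma\eta+\beta}{\eta+\beta},\qquad\kappa=\Big(1+\frac\beta\eta\Big)\Big(1+\frac\beta{1-\gamma}\Big).\tag{2.5}$$

This contains Theorem 2.5 of [10]. There the sampling time $T$ is specially chosen, and it is also assumed that $\gamma>\alpha^{1/2}$, that $\nu(C)=1$ and that $V(x)\to\infty$ as $|x|\to\infty$. The measure $\pi$ is also the unique invariant measure of the unsampled process, since each $\pi P_t$ is invariant for $P$ and hence equals $\pi$.

## 3 Proof of the Theorem Under Minorization

Let Assumption 2.2 and (a) hold, and let $r,\kappa$ be given by (2.5). In STEP 1 we subtract a measure from $P$ to obtain a contraction. In STEP 2 we iterate it.

**STEP 1** Define

$$U=V+\frac\beta\eta,\qquad m(dy)=\frac{\beta}{U(y)}\,\nu(dy),\qquad Kf(x)=Pf(x)-m(f).$$

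Then $m(U)=\beta$, and $m\le\eta\nu$ because $\beta\le\eta U$.

**Lemma 3.1** *If $|f|\le U$, then $|Kf|\le rU$.*

**Proof** If $x\in C$, then $P(x,\cdot)-m$ is a nonnegative measure by (2.1), so

$$|Kf(x)|\le PU(x)-m(U)\le\alpha V(x)+\frac\beta\eta.$$

If $x\notin C$, then $2\beta<(\gamma-\alpha)V(x)$ by (2.3), so

$$|Kf(x)|\le PU(x)+m(U)\le\alpha V(x)+2\beta+\frac\beta\eta\le\gamma V(x)+\frac\beta\eta.$$

Hence $|Kf|\le\gamma V+\beta/\eta$ everywhere. The ratio $(\gamma V+\beta/\eta)/(V+\beta/\eta)$ is nonincreasing in $V\ge1$, and equals $r$ at $V=1$. □

**STEP 2** Let $|f|\le V$. By the lemma, $|K^nf|\le r^nU$, and therefore $|m(K^nf)|\le\beta r^n$. Since $Pg=Kg+m(g)$ and $P$ fixes constants, induction gives

$$P^nf=K^nf+\sum_{k=0}^{n-1}m(K^kf).$$

Setting $\ell(f)=\sum_{k\ge0}m(K^kf)$, we obtain

$$|P^nf(x)-\ell(f)|\le r^n\Big(U(x)+\frac\beta{1-r}\Big)\le\kappa\,r^nV(x).\tag{3.1}$$

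The last inequality uses $U\le(1+\beta/\eta)V$, $V\ge1$ and $1-r=(1-\gamma)/(1+\beta/\eta)$.

It remains to identify $\ell$. For fixed $x$, (3.1) shows that the linear functional $\ell$ is the limit of the integrals $f\mapsto P^nf(x)$, uniformly over $|f|\le V$. It therefore inherits from them positivity, the normalization $\ell(1)=1$, and monotone convergence: $\ell(f_j)\to\ell(f)$ if $0\le f_j\uparrow f\le V$. Thus $\pi(A)=\ell(\mathbf 1_A)$ is a probability measure, and approximation by simple functions gives $\ell(f)=\pi(f)$ for $|f|\le V$. In particular $\pi(V)<\infty$, and (3.1) is (2.4).

For bounded $f$ we now have $P^nf\to\pi(f)$ pointwise and boundedly. Hence $\pi(Pf)=\lim_nP^{n+1}f(x)=\pi(f)$, so $\pi$ is invariant. If $\mu$ is any invariant measure, then $\mu(f)=\mu(P^nf)\to\pi(f)$ by dominated convergence, so $\mu=\pi$. □

**Remark** The density $\beta/U$ is chosen so that subtracting $m$ gains exactly $\beta$ on $C$ and costs at most $\beta$ outside $C$. The gain cancels the constant in the Lyapunov condition. The cost doubles that constant, and the factor $2$ in (2.3) absorbs it. □

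**Remark** A contraction in weighted total variation, of the kind on which [2, 4] are built, was not needed, but it follows at once. If $\mu,\mu'$ are probability measures integrating $V$, then $(\mu-\mu')(Pf)=(\mu-\mu')(Kf)$. So Lemma 3.1 gives

$$\sup_{|f|\le U}|(\mu P-\mu'P)(f)|\le r\sup_{|f|\le U}|(\mu-\mu')(f)|.\qquad\square$$

**Remark** The proof in this section is valid on any measurable space, and it covers the hypotheses of [4]. These are that $V_0\ge0$, that $PV_0\le\alpha V_0+\beta_0$, and that minorization holds on $\{V_0\le R\}$ for some $R>2\beta_0/(1-\alpha)$. Choose $\gamma\in(\alpha,1)$ with $R>2\beta_0/(\gamma-\alpha)$, and take $V=1+sV_0$ and $\beta=1-\alpha+s\beta_0$. Then Assumption 2.2 holds, and $C\subseteq\{V_0\le R\}$ for large $s$. □

## A Appendix: The Alternative Hypotheses

We complete the proof of Theorem 2.5 by reducing Assumption 2.4 to Assumption 2.2, and case (b) to case (a). The arguments are standard, and the proof of Lemma 2.3 is essentially that of [10].

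**Lemma A.1** *For (2.2), Assumption 2.4 implies Assumption 2.2 with $\alpha=e^{-aT}$ and $\beta=b/a$.*

**Proof** Start the solution at $y$, and let $\tau_k$ be the minimum of $T$ and the exit time from $\mathcal B_k(0)$. Apply the Itô formula to $e^{at}V(x(t))$ up to time $\tau_k$. The stochastic integral has a bounded integrand, and so has mean zero. Since $aV+\mathcal AV\le b$,

$$\mathbb E^y\big[e^{a\tau_k}V(x(\tau_k))\big]\le V(y)+b\int_0^Te^{as}\,ds\le V(y)+\frac ba\,e^{aT}.$$

Almost surely $\tau_k=T$ for all large $k$. Fatou's lemma therefore gives $e^{aT}PV(y)\le V(y)+e^{aT}b/a$. □

**Proof (Lemma 2.3)** Choose $\rho>0$ with $\mathcal B_\rho(y^*)\subseteq D$. For $\delta\le\rho$ we have $t_1(\delta)>0$, because the compact set $D$ contains points outside $\mathcal B_\delta(y^*)$.

Let $s=t_1(\rho)$. As $P_s(y^*,\mathcal B_\rho(y^*))>0$, there is a $z^*\in\mathcal B_\rho(y^*)$ with $p_s(y^*,z^*)>0$. By continuity there are $\epsilon>0$ and $\delta\in(0,\rho]$ such that $B=\mathcal B_\delta(z^*)\subseteq D$ and $p_s\ge\epsilon$ on $\mathcal B_\delta(y^*)\times B$.

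Let $u=t_1(\delta)$. The function $x\mapsto P_u(x,\mathcal B_\delta(y^*))$ is positive on $D$. It is continuous there, since $p_u$ is uniformly continuous on $D\times D$. Hence it is at least some $c>0$. Writing $\lambda$ for Lebesgue measure, we have for all $x\in D$ and all $A$

$$P_{u+s}(x,A)\ge\int_{\mathcal B_\delta(y^*)}P_u(x,dy)\,P_s(y,A\cap B)\ge c\,\epsilon\,\lambda(A\cap B).$$

This is the minorization condition at $t_0=u+s$, with $\eta=c\,\epsilon\,\lambda(B)$ and $\nu$ the uniform distribution on $B$. For $t\ge t_0$ it follows that $P_t(x,\cdot)\ge\eta\,\nu P_{t-t_0}$ on $D$. □

**Proof (Theorem 2.5, case (b))** Iterating Assumption 2.2 gives

$$P^jV\le\alpha^jV+\beta_j,\qquad\beta_j=\beta\,\frac{1-\alpha^j}{1-\alpha}.\tag{A.1}$$

Choose $N\ge1$ with $NT\ge t_0$. Since $(1-u)/(\gamma-u)$ is increasing in $u<\gamma$,

$$\frac{2\beta_N}{\gamma-\alpha^N}\le\frac{2\beta}{\gamma-\alpha}.$$

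So the set (2.3), formed for $P^N$ with constants $\alpha^N,\beta_N,\gamma$, lies in $C\subseteq D$. By Lemma 2.3, case (a) applies to $P^N$. It gives a unique $P^N$-invariant measure $\pi$, with $\pi(V)<\infty$, and constants $r_0,\kappa_0$ in (2.4).

The measure $\pi P$ is also $P^N$-invariant, so $\pi P=\pi$. Every $P$-invariant measure is $P^N$-invariant, and so equals $\pi$.

Finally, let $|f|\le V$ and write $n=kN+j$ with $0\le j<N$. By (A.1), $|P^jf|\le MV$, where $M=1+\beta/(1-\alpha)$. Since $\pi(P^jf)=\pi(f)$,

$$|P^nf(x)-\pi(f)|=|P^{kN}(P^jf)(x)-\pi(P^jf)|\le M\kappa_0\,r_0^kV(x).$$

This is (2.4) with $r=r_0^{1/N}$ and $\kappa=M\kappa_0/r_0$. □
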